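# Convergence rates of high dimensional randomized quadrature with unknown anisotropy

Claude

*Autonomous unpublished manuscript*

**Abstract**

We consider the integration of maps $u:[-1,1]^{\mathbb N}\to X$, with $X$ a Banach space, against the uniform measure. If $u$ is $(\boldsymbol b,\varepsilon)$-holomorphic with $\boldsymbol b\in\ell^p$, $0<p<1$, Zech and Schwab showed that a Smolyak quadrature built from $\boldsymbol b$ and $\varepsilon$ converges with rate $2/p-1$.

We construct a single adaptive randomized quadrature which is given neither $\boldsymbol b$, $\varepsilon$, $p$ nor the order of importance of the variables. If $X$ has Rademacher type $\tau\in[1,2]$, its root mean square error after at most $N$ evaluations is $O(N^{-(2/p-1/\tau)})$, with no logarithmic factor. This is the rate $2/p-1$ in every Banach space and $2/p-1/2$ in Hilbert spaces. Holomorphy may be replaced by Gevrey bounds of order $1\le\sigma<1/p$. For error bounds that are uniform over all unordered $\boldsymbol b$ in the unit ball of $\ell^p$, we also show that deterministic methods do not converge, that nonadaptive randomized methods have rate at most $1/p$, and that our exponent is optimal for $X=\mathbb R$ and $X=\ell^\tau$.

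Key words: Smolyak quadrature, unknown anisotropy, adaptivity, randomization, holomorphy

## 1 Introduction

Ensemble averages in uncertainty quantification are integrals

$$I(u):=\int_U u(\boldsymbol y)\,\mathrm d\mu(\boldsymbol y),\tag{1.1}$$

where $\mu$ is the uniform probability measure on $U=[-1,1]^{\mathbb N}$ and $u$ takes values in a Banach space $X$. One value of $u$ usually requires the solution of an operator equation, so we measure cost by the number $N$ of evaluations. For many such equations $u$ is $(\boldsymbol b,\varepsilon)$-holomorphic with $\boldsymbol b\in\ell^p$, $0<p<1$ (see Section 2.1). The number $b_j$ bounds the influence of $y_j$.

For these integrands, higher order quasi Monte Carlo rules converge with rate $1/p$ [8]. Zech and Schwab [18, Thm. 3.3] obtained the rate $2/p-1$ for Smolyak quadrature, by observing that monomials which are linear in some variable cause no error. To our knowledge this is the best published rate for the class. The same cancellation has since been used for Gaussian and symmetric Jacobi measures [10, 9]. In all of these works the quadrature is constructed from $\boldsymbol b$ or from a similar weight sequence.

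If $u$ is a black box, one does not know $\boldsymbol b$, or even which variables matter. Adcock, Dexter and Moraga call this *unknown anisotropy*. They proved that deterministic $L^2$-approximation from finitely many samples is then impossible without an ordering of the variables [1, Thm. 4.5]. In practice one uses dimension-adaptive sparse grids [11], which rely on a heuristic error indicator. Medians of randomized quasi Monte Carlo rules need no weights and do come with error bounds [13, 12, 16]. For $p$-summable product weights and sufficient smoothness, [16, Rmk. 3] gives dimension-independent rates arbitrarily close to $1/p$.

The purpose of this paper is to show that the rate of [18] can be reached, and exceeded, with no information on the anisotropy. Thm. 3.5 provides one sequence of randomized methods $Q_N$, using at most $N$ evaluations, such that

$$\big(\mathbb E\|I(u)-Q_Nu\|_X^2\big)^{1/2}\le CN^{-(2/p-1/\tau)}\tag{1.2}$$

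for every $p\in(0,1)$, every $(\boldsymbol b,\varepsilon)$-holomorphic $u$ with $\boldsymbol b\in\ell^p$ in any order, and every $X$ of type $\tau$. Gevrey regularity of order $\sigma<1/p$ suffices in place of holomorphy. Unlike the bound in [18], (1.2) holds in the mean. For known $\boldsymbol b$, our construction also gives the deterministic rate $2/p-1$ under the weaker regularity assumption (Cor. 3.6).

The idea is to expand the $y_j$ into binary digits and to distribute the digits at random over the leaves of a binary tree. The integral then has an expansion of Smolyak type whose "dimensions" are the vertices of the tree. Each vertex contributes a mixed difference of *second* order, which doubles the summability exponent as in [18]. We locate the large terms by a search and estimate the rest without bias.

Several ingredients are borrowed. The use of Walsh series for smooth integrands goes back to Dick [7], the tree search for large Walsh coefficients to Goldreich and Levin [14], and hashing to isolate large coordinates is standard in streaming algorithms [5]. Our error indicator is a variant of the linearity test in [3]. Computing a main part and sampling the remainder is classical [2]; see [15] for quadratic forms.

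Our second contribution is a set of lower bounds, uniform over unordered $\boldsymbol b$ with $\|\boldsymbol b\|_{\ell^p}\le1$ (Thm. 4.1). They show that (1.2) requires both randomization and adaptivity. In particular, no method with nonadaptive points, median rules included, has a rate above $1/p$ on this class.

### 1.1 Outline

Section 1.2 fixes notation. Section 2 contains the regularity assumption and the summability estimates. In Section 3 we define the quadrature and prove the main result, Thm. 3.5. The lower bounds are in Section 4, and Section 5 discusses limitations.

### 1.2 Notation and preliminaries

Let $\mathcal F$ be the set of finitely supported $\boldsymbol\nu\in\mathbb N_0^{\mathbb N}$, with $|\boldsymbol\nu|=\sum_j\nu_j$ and $\boldsymbol b^{\boldsymbol\nu}=\prod_jb_j^{\nu_j}$. Products carry the product topology, and $\|\cdot\|$ is the norm of $X$. A uniformly random subset contains each element independently with probability $1/2$.

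The space $X$ has *type* $\tau\in[1,2]$ with constant $C_X\ge1$ if

$$\Big(\mathbb E\Big\|\sum_i\epsilon_iz_i\Big\|^2\Big)^{1/2}\le C_X\Big(\sum_i\|z_i\|^\tau\Big)^{1/\tau}$$

for all finite families $z_i\in X$, where the $\epsilon_i$ are independent uniform signs. Every Banach space has type $1$ and every Hilbert space has type $2$, both with $C_X=1$.

In Sections 2 and 3, $C$ denotes a constant depending only on $p$, $\sigma$ and $\|\boldsymbol b\|_{\ell^p}$, and on the order of a moment where one is taken.

## 2 Summability of Walsh coefficients

### 2.1 Regularity of the integrand

**Assumption 2.1.** *Let $\sigma\ge1$, $0<p<1/\sigma$, and let $\boldsymbol b\in\ell^p$ have positive entries. The map $u:U\to X$ is continuous, it is smooth in every finite set of variables, and*

$$\|\partial^{\boldsymbol\nu}u(\boldsymbol y)\|\le C_u(|\boldsymbol\nu|!)^\sigma\boldsymbol b^{\boldsymbol\nu}\qquad\forall\,\boldsymbol y\in U,\ \boldsymbol\nu\in\mathcal F.$$

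Call $\boldsymbol\rho\in[1,\infty)^{\mathbb N}$ admissible if $\sum_jb_j(\rho_j-1)\le\varepsilon$. We say that $u$ is *$(\boldsymbol b,\varepsilon)$-holomorphic* if it extends to the union of the closed polydiscs with admissible radii, as a continuous map into the complexification of $X$ that is holomorphic in each variable and bounded by $C_u$. This is [18, Assumption 2.1] without the monotonicity of $\boldsymbol b$.

For such $u$, Cauchy's estimate around $\boldsymbol y\in U$ with radii $\varepsilon\nu_j/(|\boldsymbol\nu|b_j)$ gives

$$\|\partial^{\boldsymbol\nu}u(\boldsymbol y)\|\le C_u|\boldsymbol\nu|^{|\boldsymbol\nu|}(\boldsymbol b/\varepsilon)^{\boldsymbol\nu}\le C_u|\boldsymbol\nu|!\,(\mathrm e\boldsymbol b/\varepsilon)^{\boldsymbol\nu}.$$

Thus Assumption 2.1 holds with $\sigma=1$ and the sequence $\mathrm e\boldsymbol b/\varepsilon$.

Until the end of Section 3, $u$ satisfies Assumption 2.1. Our methods commute with multiplication of $u$ by positive numbers, so in the lemmata and proofs we take $C_u=1$. We set

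$$q:=p/2,\qquad\eta:=(1-p\sigma)/3,\qquad\Gamma_m:=(4^m(2m)!)^\sigma.$$

### 2.2 Walsh expansion

Let $\mathcal I:=\mathbb N^2$, and equip $\Omega:=\{-1,1\}^{\mathcal I}$ with the uniform measure. Define

$$y_j(x):=\sum_{i\ge1}2^{-i}x_{(j,i)},\qquad f(x):=u(\boldsymbol y(x)),\qquad a_{(j,i)}:=2^{-i}b_j.$$

Then $f$ is continuous with mean $I(u)$, and

$$M:=\sum_{\iota\in\mathcal I}a_\iota^p=\frac{\|\boldsymbol b\|_{\ell^p}^p}{2^p-1}.$$

For finite $J\subset\mathcal I$ put $x^J:=\prod_{\iota\in J}x_\iota$, $a^J:=\prod_{\iota\in J}a_\iota$ and $\hat f(J):=\mathbb E[x^Jf(x)]$.

For $B\subseteq\mathcal I$, let $R_B$ be the operator which reverses the signs of the arguments $x_\iota$, $\iota\in B$, and let

$$S_B:=\tfrac12(1+R_B),\qquad\Delta_B:=\tfrac12(1-R_B).$$

These are commuting contractions on $L^2(\Omega;X)$ and $C^0(\Omega;X)$. The operator $S_B$ keeps $x^J$ if $|J\cap B|$ is even and annihilates it otherwise, and $\Delta_B$ does the opposite. All operator identities below can be checked on the $x^J$.

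Finally, set

$$\beta(B):=\sum_{\iota\in B}a_\iota,\qquad\gamma(B):=\sum_{J\subseteq B,\ |J|=2}a^J.$$

For all $B$ and all disjoint $K,K'$ we have

$$\gamma(B)^q\le\beta(B)^p\le\sum_{\iota\in B}a_\iota^p,\qquad\beta(K)\beta(K')\le\gamma(K\cup K').\tag{2.1}$$

**Lemma 2.2.** *There is a constant $C_0$ such that $\|\hat f(J)\|\le(|J|!)^\sigma a^J$ and $\sum_J(|J|!)^\sigma a^J\le C_0$. In particular $f=\sum_J\hat f(J)x^J$ uniformly on $\Omega$. For $m,d\in\mathbb N_0$ and pairwise disjoint $K_1,\dots,K_{2m}\subseteq\mathcal I$,*

$$\sum_{\substack{J\text{ meets every }K_s\\|J|\ge2m+d}}\|\hat f(J)\|\le C_0\,\Gamma_m\,(d!)^{-\eta}\prod_{s=1}^{2m}\beta(K_s).\tag{2.2}$$

*Proof.* We have $\hat f(J)=\mathbb E[x^J\prod_{\iota\in J}\Delta_{\{\iota\}}f]$. Let the $x_\iota$, $\iota\in J$, range over $[-1,1]$. Up to sign, $\prod_{\iota\in J}\Delta_{\{\iota\}}f$ is the mean of the mixed derivative of $f$ in these variables. This gives the bound on $\hat f(J)$. Moreover,

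$$\sum_{|J|=k}a^J\le\Big(\sum_{|J|=k}(a^J)^p\Big)^{1/p}\le(M^k/k!)^{1/p}.$$

A set $J$ in (2.2) consists of one element of each $K_s$ and $k\ge d$ further elements. Since $(2m+k)!\le2^{2m+k}(2m)!\,k!$, the sum of $(|J|!)^\sigma a^J$ over these sets is at most

$$\Gamma_m\prod_s\beta(K_s)\sum_{k\ge d}(2^\sigma M^{1/p})^k(k!)^{\sigma-1/p}.$$

We take $C_0:=\sum_{k\ge0}(2^\sigma M^{1/p})^k(k!)^{\sigma+\eta-1/p}$, which is finite because $\eta<1/p-\sigma$. The case $m=d=0$ gives the bound on the full sum. □

### 2.3 $\ell^{p/2}$-summability over a random tree

Take the complete binary tree of depth $L\ge1$, and assign each $\iota\in\mathcal I$ independently to a uniformly random leaf. The *block* of a vertex is the set of indices assigned to the leaves below it. Almost surely all blocks are infinite.

Number the inner vertices $1,\dots,n$, where $n=2^L-1$, in post-order: first the left subtree, then the right subtree, then the root. Write $j\preceq i$ if $j$ is an inner vertex of the subtree rooted at $i$. These $j$ form an interval $(\underline i,i]$. Let $B_i$ be the block of $i$, and let $B_i^0,B_i^1$ be the blocks of its two children. If $j<i$, then $B_j$ is contained in $B_i^0$, contained in $B_i^1$, or disjoint from $B_i$.

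No constant below depends on $L$.

**Lemma 2.3.** *For $\lambda>0$ let $Y_\lambda:=\sum_{i=1}^n\min\{1,\lambda\gamma(B_i)^q\}$. Then $\mathbb E\exp(Y_\lambda/6)\le\exp(c_p\lambda M)$, where $c_p$ depends only on $p$.*

*Proof.* Define

$$\Phi(B):=\gamma(B)^q+\frac1{1-p}\Big(\sum_{\iota\in B}a_\iota^p-\beta(B)^p\Big).$$

By (2.1), $0\le\Phi\le M/(1-p)$. Let $g_i:=\Phi(B_i)-\Phi(B_i^0)-\Phi(B_i^1)$. Name the two halves $B',B''$ so that $\beta(B')\ge\beta(B'')$. Concavity gives $\beta(B_i)^p\le\beta(B')^p+p\beta(B'')^p$, and hence

$$g_i\ge\gamma(B_i)^q-\gamma(B')^q-\gamma(B'')^q+\beta(B'')^p\ge\gamma(B_i)^q-\gamma(B')^q\ge0.$$

Reveal the splits in the order $n,n-1,\dots,1$. Given the earlier ones, $B_i$ is known and is split uniformly at random. So $\gamma(B')+\gamma(B'')$ has conditional mean $\gamma(B_i)/2$. By Markov's inequality, $\gamma(B')\le\frac34\gamma(B_i)$ with conditional probability at least $1/3$. In that case $g_i\ge\theta\gamma(B_i)^q$, where $\theta:=1-(3/4)^q$.

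The conditional mean of $\exp(-\lambda g_i/\theta)$ is therefore at most

$$1-\tfrac13\big(1-\mathrm e^{-\lambda\gamma(B_i)^q}\big)\le\exp\big(-\tfrac16\min\{1,\lambda\gamma(B_i)^q\}\big).$$

Iterating, we get $\mathbb E\exp(Y_\lambda/6-\lambda\sum_ig_i/\theta)\le1$. The sum $\sum_ig_i$ telescopes and is at most $M/(1-p)$. □

For $A\subseteq\{1,\dots,n\}$ and $1\le i\le n$ define

$$F_i^A:=B_i\setminus\bigcup_{j\in A,\ j<i}B_j,\qquad\pi(A):=\prod_{j\in A}\gamma(F_j^A),\qquad\bar\gamma_i:=\sum_{j\preceq i}\gamma(B_j).$$

The sets $F_j^A$, $j\in A$, are pairwise disjoint.

**Lemma 2.4.** *Let $\Sigma_1:=\sum_A(|A|!)^{1-\eta}\pi(A)^q$ and $\Sigma_2:=\sum_{i=1}^n\bar\gamma_i^{\,q}$. For every $s\ge1$ we have $\mathbb E\Sigma_1^s+\mathbb E\Sigma_2^s\le C$.*

*Proof.* Let $|A|=m\ge1$ and $\lambda:=m/M$. By disjointness and (2.1), $\sum_{j\in A}\lambda\gamma(F_j^A)^q\le m$. Using $z\le\mathrm e^z\min\{1,z\}$ for $z\ge0$, we obtain

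$$\lambda^m\pi(A)^q\le\mathrm e^m\prod_{j\in A}\min\{1,\lambda\gamma(B_j)^q\}.$$

Consequently

$$\sum_{|A|=m}\pi(A)^q\le\Big(\frac{\mathrm eM}m\Big)^m\frac{Y_\lambda^m}{m!}\le\Big(\frac{6s\mathrm eM}m\Big)^m\mathrm e^{Y_\lambda/(6s)}.$$

By Lemma 2.3, the $L^s$-norm of the right-hand side is at most $C^m/m!$. Multiplying by $(m!)^{1-\eta}$ and summing over $m$ proves the claim for $\Sigma_1$.

Next let $G_i:=\gamma(B_i)^q\le M$. Then $G:=\sum_iG_i=MY_{1/M}$ has bounded moments of all orders. Put $\xi_i:=\bar\gamma_i/\gamma(B_i)\ge1$. Given $B_i$, this is a convex combination of the numbers $|\{j\preceq i:J\subseteq B_j\}|$ over the pairs $J\subseteq B_i$. Each of these numbers exceeds $k$ with probability at most $2^{-k}$. Hence $\mathbb E[\xi_i^{2s}\mid B_i]\le C$.

Hölder's inequality gives

$$\Sigma_2\le\sum_iG_i\xi_i\le G^{1-1/(2s)}\Big(\sum_iG_i\xi_i^{2s}\Big)^{1/(2s)}.$$

By Cauchy–Schwarz, $\mathbb E\Sigma_2^s\le(\mathbb EG^{2s-1})^{1/2}(C\,\mathbb EG)^{1/2}\le C$. □

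## 3 Adaptive quadrature

Let $\Pi_0$ be the partition of $\mathcal I$ into the blocks of the leaves. Obtain $\Pi_i$ from $\Pi_{i-1}$ by merging $B_i^0$ and $B_i^1$. Define

$$P_i:=\prod_{B\in\Pi_i}S_B,\qquad D_i:=-\Delta_{B_i^0}\Delta_{B_i^1},\qquad D_A:=\prod_{j\in A}D_j.$$

Since $S_{B_i^0}S_{B_i^1}=(1+D_i)S_{B_i}$, we have

$$P_{i-1}-P_i=D_iP_i.\tag{3.1}$$

The operator $P_n=S_{\mathcal I}$ is a two-point rule, whereas $P_0f$ is close to the integral. Indeed,

$$\sup_{x\in\Omega}\|P_0f(x)-I(u)\|\le\delta_L:=\sum_{J\ne\emptyset,\ P_0x^J\ne0}(|J|!)^\sigma a^J.$$

Here $P_0x^J\neq0$ means that $J$ has an even number of elements in every leaf. Once all but one element of $J\neq\emptyset$ are placed, at most one leaf for the last element achieves this. By Minkowski's inequality,

$$(\mathbb E\delta_L^2)^{1/2}\le C_02^{-L/2}.\tag{3.2}$$

We now arrange the expansion of $P_0$ in a second tree. Its *nodes* are the pairs $\alpha=(A,i)$ with $A\subseteq\{1,\dots,n\}$ and $\max A<i\le n$, where $\max\emptyset:=0$. The root is $o:=(\emptyset,n)$. A node $(A,i)$ has at most three children:

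- the nodes $(A,i')$, where $i'$ is an inner vertex, a child of $i$, and $i'>\max A$;
- the node $(A\cup\{i\},n)$, if $i<n$.

Every node other than $o$ has exactly one parent. We count a node among its own descendants and ancestors. For $\alpha=(A,i)$ put

$$m_\alpha:=|A|,\qquad F_\alpha:=F_i^A,\qquad l_\alpha:=\max\{\max A,\underline i\},$$

and define the *increment* and the *remainder*

$$\Theta_\alpha:=D_{A\cup\{i\}}P_n,\qquad E_\alpha:=D_A(P_{l_\alpha}-P_i).$$

By (3.1), $E_\alpha=\sum_{j\preceq i,\ j>\max A}D_{A\cup\{j\}}P_j$. The term $j=i$ equals $\Theta_\alpha+E_{(A\cup\{i\},n)}$, where the second summand is absent if $i=n$. The other terms add up to the remainders of the children $(A,i')$. Thus

$$P_0=P_n+E_o,\qquad E_\alpha=\Theta_\alpha+\sum_{\alpha'\text{ child of }\alpha}E_{\alpha'}.\tag{3.3}$$

### 3.1 Estimators

If $D_Ax^J\neq0$, then $|J\cap B_j|$ is even for all $j\in A$. Suppose that each of these $B_j$ is contained in, or disjoint from, a set $K$. Since blocks are nested or disjoint, it follows that

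$$D_A\Delta_K=D_A\Delta_{K\setminus\bigcup_{j\in A}B_j}.\tag{3.4}$$

In particular, for every node $\alpha=(A,i)$,

$$D_{A\cup\{i\}}=-D_A\,\Delta_{F_\alpha\cap B_i^0}\,\Delta_{F_\alpha\cap B_i^1}.\tag{3.5}$$

By induction, $\pm D_A$ is the product of the operators $\Delta$ belonging to the $2|A|$ disjoint sets $F_j^A\cap B_j^0$ and $F_j^A\cap B_j^1$, $j\in A$.

Define the *size* and the *weight* of $\alpha=(A,i)$ by

$$v_\alpha:=\sup_{K,K'\subseteq F_\alpha\text{ disjoint}}\|D_A\Delta_K\Delta_{K'}f\|_{L^2(\Omega;X)},\qquad w_\alpha:=C_0\Gamma_{m_\alpha+1}\pi(A)\gamma(B_i).$$

Neither is known to the algorithm. For disjoint $K,K'\subseteq F_\alpha$ and $g:=D_A\Delta_K\Delta_{K'}f$, the bounds (2.1) and (2.2) give

$$\sup_x\|g(x)\|\le w_\alpha,\qquad\sum_{|J|\ge2m_\alpha+2+d}\|\hat g(J)\|\le w_\alpha(d!)^{-\eta}\quad(d\in\mathbb N_0).\tag{3.6}$$

Let $\bar w_\alpha$ be the sum of the weights of all descendants of $\alpha$.

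**Lemma 3.1.** *The random variable $W:=1+\sum_\alpha(m_\alpha!)^\eta\,\bar w_\alpha^{\,q}$ satisfies $\mathbb EW^s\le C$ for every $s\ge1$.*

*Proof.* A descendant of $(A,i)$ has the form $(A,j)$ or $(A\cup\{j\}\cup A',i')$, where $j\preceq i$, $j>\max A$, and all elements of $A'$ exceed $j$. We have

$$\pi(A\cup\{j\}\cup A')\le\pi(A)\gamma(B_j)\pi(A'),\qquad\Gamma_{m+m'+2}\le C^{m+m'+1}(m!\,m'!)^{2\sigma}.$$

With $m=|A|$ it follows that

$$\bar w_\alpha\le C^{m+1}(m!)^{2\sigma}\pi(A)\,\bar\gamma_i\Big(1+\bar\gamma_n\sum_{A'}C^{|A'|}(|A'|!)^{2\sigma}\pi(A')\Big).$$

Take $q$-th powers, and use the subadditivity of $z\mapsto z^q$ and $2\sigma q=1-3\eta$. This gives $W\le1+C\Sigma_1\Sigma_2(1+\Sigma_1\Sigma_2)$, and Lemma 2.4 applies. □

The remainder at $\alpha=(A,i)$ is estimated as follows. Let $K$ be the union of a uniformly random subset of $\{B\in\Pi_{l_\alpha}:B\subseteq B_i\}$. Independently, let $H$ be the union of a uniformly random subset of $\Pi_i$. Put

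$$Z_\alpha(x):=-2\,D_A\Delta_K\Delta_{B_i\setminus K}R_Hf(x).$$

In the next three lemmata the assignment of $\mathcal I$ to the leaves is fixed.

**Lemma 3.2.** *(i) For every $x\in\Omega$, $\mathbb EZ_\alpha(x)=E_\alpha f(x)$. If $x$ is uniform and independent of $(K,H)$, then $\mathbb E\|Z_\alpha(x)\|^2\le4v_\alpha^2$.*

*(ii) If $\alpha'$ is a descendant of $\alpha$, then $v_{\alpha'}\le v_\alpha$.*

*Proof.* (i) We have $\mathbb ER_H=P_i$. The partitions $\Pi_{l_\alpha}$ and $\Pi_i$ agree outside $B_i$, so $P_{l_\alpha}=P_i\,\mathbb ER_K$. Since $P_i$ contains the factor $S_{B_i}$,

$$P_{l_\alpha}-P_i=-2P_i\,\mathbb E\Delta_K=-2P_i\,\mathbb E[\Delta_K\Delta_{B_i\setminus K}].$$

This proves the first claim. Each $B_j$, $j\in A$, lies in one member of $\Pi_{l_\alpha}$. By (3.4), we may therefore replace $K$ and $B_i\setminus K$ by their intersections with $F_\alpha$. As $R_H$ is an isometry of $L^2(\Omega;X)$, the second claim follows.

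(ii) For a child $\alpha'=(A,i')$ we have $F_{\alpha'}\subseteq F_\alpha$. For the child $\alpha'=(A\cup\{i\},n)$, (3.5) gives $v_{\alpha'}\le\|D_{A\cup\{i\}}f\|_{L^2}\le v_\alpha$. □

The search uses the following *test* at $\alpha=(A,i)$. Put each $\iota\in F_\alpha$ independently into $K$, into $K'$, or into neither, with probabilities $\frac14,\frac14,\frac12$. Draw $x\in\Omega$ uniformly, and compute

$$V_\alpha:=\|D_A\Delta_K\Delta_{K'}f(x)\|.$$

By (3.6), $V_\alpha\le w_\alpha$. A test may return a small value at a node of large size. The next lemma limits how often this happens.

**Lemma 3.3.** *Let $d\in\mathbb N_0$, $v_\alpha>0$ and $w_\alpha(d!)^{-\eta}\le v_\alpha/128$. Then*

$$\mathbb P(V_\alpha>v_\alpha/64)\ge2^{-50(m_\alpha+d+1)}.$$

*Proof.* **1st Step:** We show $v_\alpha\le16\|V_\alpha\|_{L^2}$. Write $[K,K']:=\|D_A\Delta_K\Delta_{K'}f\|_{L^2}$. Since $\Delta_{K_1\triangle K_2}=\Delta_{K_1}+R_{K_1}\Delta_{K_2}$, this expression is subadditive under symmetric differences in each argument.

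Let $K_0,K_0'\subseteq F_\alpha$ be disjoint, and let $H\subseteq F_\alpha$ be uniformly random. Splitting both $K_0$ and $K_0'$ along $H$ produces four pairs. By disjointness, each has the law of $(K_0\cap H,K_0'\setminus H)$. Hence

$$[K_0,K_0']\le4\,\mathbb E[K_0\cap H,K_0'\setminus H].$$

Given $H$, choose $K\subseteq H$ and $K'\subseteq F_\alpha\setminus H$ independently and uniformly. Then $(K,K')$ has the law used in the test. The set $K_0\cap H$ is the symmetric difference of $K$ and $K\triangle(K_0\cap H)$, which have the same conditional law. The same argument applies to $K_0'\setminus H$ and $K'$. Thus $[K_0,K_0']\le16\,\mathbb E[K,K']\le16\|V_\alpha\|_{L^2}$.

**2nd Step:** We recall the known inequality

$$\|h\|_{L^4}\le4^r\|h\|_{L^2}\tag{3.7}$$

for $X$-valued multilinear polynomials $h$ of degree at most $r$ in independent uniform signs. Let $T_\rho$ multiply the part of degree $k$ by $\rho^k$. For $|\rho|\le1$ this is an average of sign changes. Bonami's inequality [4] states that $\|T_{1/\sqrt3}\,g\|_{L^4}\le\|g\|_{L^2}$ for real-valued $g$. It extends to $X$-valued $g$, because $\|T_\rho g\|\le T_\rho\|g\|$ pointwise for $|\rho|\le 1$.

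The polynomial $\rho\mapsto T_\rho h$ has $L^2$-norm at most $\|h\|_{L^2}$ on $[-1,1]$. The extremal property of the Chebyshev polynomials, applied to linear functionals, gives $\|T_{\sqrt3}h\|_{L^2}\le(2\sqrt3)^r\|h\|_{L^2}$. Taking $g=T_{\sqrt3}h$ yields (3.7).

**3rd Step:** Write $D_A\Delta_K\Delta_{K'}f(x)=h+h'$, where $h$ collects the Walsh terms with $|J|<2m_\alpha+2+d$. By (3.6), $\|h'\|\le v_\alpha/128$. The first step then gives $\|h\|_{L^2}\ge7v_\alpha/128$.

Encode the membership of each $\iota$ in $K$ and $K'$ by two uniform signs. The term with index $J$ depends on at most $3|J|$ signs, including those of $x$. So $h$ is a uniform limit of polynomials of degree at most $r:=3(2m_\alpha+2+d)$. The Paley–Zygmund inequality and (3.7) give

$$\mathbb P\big(\|h\|\ge\tfrac12\|h\|_{L^2}\big)\ge\tfrac9{16}\,4^{-4r}\ge2^{-50(m_\alpha+d+1)}.$$

On this event, $V_\alpha\ge5v_\alpha/256>v_\alpha/64$. □

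### 3.2 The algorithm

Repeating every test $\log N$ times would cost a logarithmic factor. Instead, we repeat the tests at the children of a node only if much has been observed below that node. Let

$$\phi_0:=1,\qquad\phi_k:=\prod_{j=1}^k\log(j+2).$$

This sequence increases faster than any exponential, and $\log\phi_k=o(k\log k)$.

For $N<32$ set $Q_Nu:=0$. For $N\ge32$, $Q_Nu$ is the output of the following procedure.

**Algorithm 1** (input: $N$, and access to values of $u$)

1. *Initialization.* Assign $\mathcal I$ at random to the leaves of a tree of depth $L:=\lceil(\log_2N)^2\rceil$. Set $\mathcal T:=\{o\}$ and $k_o:=0$. Run $\lfloor N/16\rfloor$ independent tests at $o$.

2. *Search.* For $\alpha\in\mathcal T$, let $\hat V_\alpha$ be the largest test value seen at $\alpha$. Let $\bar V_\alpha$ be the sum of $\hat V_{\alpha'}$ over the descendants $\alpha'\in\mathcal T$ of $\alpha$. Select a node $\alpha\in\mathcal T$ of largest *priority* $\bar V_\alpha/\phi_{k_\alpha}$, breaking ties by a fixed rule. The selection is charged $2^{k_\alpha}4^{m_\alpha+4}$.

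   If the total charge now exceeds $N/2$, go to 3. Otherwise add any missing children of $\alpha$ to $\mathcal T$, with counter $0$. Run $2^{k_\alpha}$ new independent tests at each child; these form *batch $k_\alpha$* of that child. Increase $k_\alpha$ by one and repeat 2.

3. *Output.* Among the states in which a selection was made, return to the earliest one whose largest priority is minimal. Call this priority $t_*$. In that state let $\mathcal E:=\{\alpha\in\mathcal T:k_\alpha\ge1\}$ and $\mathcal O:=\mathcal T\setminus\mathcal E$. With a new uniform $x\in\Omega$, and new independent random sets in each $Z_\omega$, output

$$Q_Nu:=P_nf(x)+\sum_{\alpha\in\mathcal E}\Theta_\alpha f(x)+\sum_{\omega\in\mathcal O}Z_\omega(x).\tag{3.8}$$

Each of $V_\alpha$ and $Z_\alpha(x)$ needs $4^{m_\alpha+1}$ values of $u$, and $\Theta_\alpha f(x)$ needs twice as many. The charge of a completed step therefore covers its tests, $\Theta_\alpha f(x)$, and the estimators $Z$ of the children of $\alpha$. The tests at $o$, together with $P_nf(x)$ and $Z_o(x)$, need at most $N/4+6$ values. Thus $Q_N$ always uses at most $N$ evaluations, and $|\mathcal O|\le N$.

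**Lemma 3.4.** *Let $N\ge32$. Conditionally on the assignment of $\mathcal I$ to the leaves,*

$$\mathbb E\sum_{\omega\in\mathcal O}v_\omega^2\le CN\,(W/N)^{4/p}.$$

*Proof.* Define

$$c_1:=\sum_{k\ge0}2^k\phi_k^{-q},\qquad c_2:=\sup_{m\ge0}\,4^{m+4}(m!)^{-\eta},\qquad t:=(2c_1c_2W/N)^{1/q}.$$

The number $t$ does not depend on the tests. Since $c_1\ge1$ and $c_2\ge256$,

$$\sum_\alpha(m_\alpha!)^\eta(w_\alpha/t)^q\le\frac N{512\,c_1}\le N.\tag{3.9}$$

**1st Step:** We show $t_*\le t$. Assume $t_*>0$. Whenever $\alpha$ is selected with counter $k$, we have $\phi_kt_*\le\bar V_\alpha\le\bar w_\alpha$. No pair $(\alpha,k)$ occurs twice, and the charges of all selections, including the last, exceed $N/2$. Hence

$$\frac N2<\sum_\alpha\sum_{k\ge0}2^k4^{m_\alpha+4}\Big(\frac{\bar w_\alpha}{\phi_kt_*}\Big)^q\le c_1c_2Wt_*^{-q}.$$

**2nd Step:** We count the failed batches. Regard all batches of all nodes as drawn in advance. Batch $k$ of the root is defined as its first $2^k$ tests.

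Call a node $\alpha$ *$k$-missed* if $v_\alpha>64\phi_kt$ and all tests in its batch $k$ have value at most $\phi_kt$. This makes sense for the root: if $v_o>64\phi_kt$, then (3.9) gives $2^k\le c_1\phi_k^q\le N/512\le\lfloor N/16\rfloor$. Let $n_k$ be the number of $k$-missed nodes, and put $d:=\lfloor k/200\rfloor$. We claim that

$$\mathbb En_k\le3N(d!)^{-\eta q}+N\exp(-2^{k/2}).\tag{3.10}$$

Consider the nodes with $v_\alpha>64\phi_kt$. They satisfy $w_\alpha>t$, so by (3.9) there are at most $N$ of them. Again by (3.9), at most $N(d!)^{-\eta}$ of them have $m_\alpha\ge d$, and at most $2N(d!)^{-\eta q}$ have $w_\alpha>(d!)^\eta t/2$.

Each of the others satisfies $m_\alpha+1\le d$ and $w_\alpha(d!)^{-\eta}\le t/2\le v_\alpha/128$. By Lemma 3.3, one test at such a node exceeds $\phi_kt$ with probability at least $2^{-100d}\ge2^{-k/2}$. All $2^k$ tests of the batch fail with probability at most $\exp(-2^{k/2})$. This proves (3.10).

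**3rd Step:** We show that, for every outcome of the tests,

$$|\{\omega\in\mathcal O:v_\omega>64\phi_kt\}|\le3\phi_kn_k.\tag{3.11}$$

All quantities now refer to the state chosen for the output. There $\bar V_\alpha\le\phi_{k_\alpha}t_*$ for every $\alpha\in\mathcal T$.

Let $\omega\in\mathcal O$ with $v_\omega>64\phi_kt$. Since $\bar V_\omega\le t_*$, there is an ancestor $\alpha$ of $\omega$ with $\bar V_\alpha\le\phi_kt_*$. Choose the one closest to the root. Lemma 3.2 (ii) gives $v_\alpha>64\phi_kt$.

If $\alpha\neq o$, its parent $\alpha'$ satisfies $\phi_kt_*<\bar V_{\alpha'}\le\phi_{k_{\alpha'}}t_*$. Hence $k_{\alpha'}>k$, and batch $k$ of $\alpha$ has been run. If $\alpha=o$, that batch was run during the initialization. In both cases its values are at most $\bar V_\alpha\le\phi_kt_*\le\phi_kt$. So $\alpha$ is $k$-missed.

It remains to show that $\alpha$ has at most $3\phi_k$ descendants in $\mathcal O$. If $t_*=0$, then $\hat V_o=0$, the initial state is chosen, and $\mathcal O=\{o\}$. Let $t_*>0$. When a node $\alpha''\in\mathcal E$ was first selected, it had no proper descendants in $\mathcal T$. Its priority was then $\hat V_{\alpha''}$, and this was at least $t_*$. The values $\hat V$ never decrease, so $\alpha$ has at most $\bar V_\alpha/t_*\le\phi_k$ descendants in $\mathcal E$. Either $\alpha\in\mathcal O$, or each of its descendants in $\mathcal O$ is a child of one of these. This proves (3.11).

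**4th Step:** Group the nodes $\omega\in\mathcal O$ with $v_\omega>64t$ according to $64\phi_kt<v_\omega\le64\phi_{k+1}t$. By (3.11),

$$\mathbb E\sum_{\omega\in\mathcal O}v_\omega^2\le(64t)^2\Big(N+3\sum_{k\ge0}\phi_{k+1}^3\,\mathbb En_k\Big).$$

Since $\log\phi_k=o(k\log k)$, (3.10) bounds the right-hand side by $CNt^2$. □

### 3.3 Convergence

**Theorem 3.5.** *The method $Q_N$ uses at most $N$ evaluations of the integrand and has no parameter other than $N$. Let $X$ be a Banach space of type $\tau\in[1,2]$ with constant $C_X$, and let $u:U\to X$ satisfy Assumption 2.1. Then, for all $N\in\mathbb N$,*

$$\Big(\mathbb E\Big\|\int_Uu\,\mathrm d\mu-Q_Nu\Big\|^2\Big)^{1/2}\le C\,C_X\,C_u\,N^{-(\frac2p-\frac1\tau)},\tag{3.12}$$

*where $C$ depends only on $p$, $\sigma$ and $\|\boldsymbol b\|_{\ell^p}$. In particular, (3.12) holds for every $(\boldsymbol b,\varepsilon)$-holomorphic $u$ with $\boldsymbol b\in\ell^p$, $0<p<1$, with $C$ depending only on $p$ and $\|\boldsymbol b\|_{\ell^p}/\varepsilon$.*

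*Proof.* The evaluations were counted in Section 3.2. We may assume $N\ge32$ and $C_u=1$. The set $\mathcal T$ consists of $o$ and all children of nodes in $\mathcal E$. Repeated use of (3.3) therefore gives

$$P_0=P_n+\sum_{\alpha\in\mathcal E}\Theta_\alpha+\sum_{\omega\in\mathcal O}E_\omega.$$

With (3.8),

$$Q_Nu-P_0f(x)=\sum_{\omega\in\mathcal O}\big(Z_\omega(x)-E_\omega f(x)\big).$$

Given the assignment, the tests and $x$, the summands are independent. They are centered by Lemma 3.2 (i). Symmetrization, the type inequality, Hölder's inequality and Lemma 3.2 (i) yield

$$\mathbb E\|Q_Nu-P_0f(x)\|^2\le4C_X^2\,\mathbb E\Big(\sum_{\omega\in\mathcal O}\|Z_\omega(x)\|^\tau\Big)^{2/\tau}\le16C_X^2N^{2/\tau-1}\,\mathbb E\sum_{\omega\in\mathcal O}v_\omega^2.$$

By Lemmata 3.4 and 3.1, this is at most $CC_X^2N^{2/\tau-4/p}$. Finally, (3.2) and the choice of $L$ bound the root mean square of $\|P_0f(x)-I(u)\|$ by $C_02^{-L/2}\le CN^{-2/p}$. □

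If the weights are known, neither the search nor randomization is needed for the rate $2/p-1$.

**Corollary 3.6.** *Let $\boldsymbol b,p,\sigma$ be as in Assumption 2.1. For every $N$ there is a deterministic linear rule with at most $N$ points, depending on $\boldsymbol b,p,\sigma$, whose error is at most $CC_uN^{-(2/p-1)}$ for every Banach space $X$ and every $u$ satisfying that assumption.*

*Proof.* Let $N\ge32$ and $C_u=1$, and take $L$ and $t$ as above. By Markov's inequality there is an assignment with $W\le C$ and $\delta_L\le C2^{-L/2}$. Fix it, fix any $x\in\Omega$, and use the rule

$$P_nf(x)+\sum_{w_\alpha>t}\Theta_\alpha f(x).$$

It has at most $2+\sum_\alpha8\cdot4^{m_\alpha}(w_\alpha/t)^q\le2+N/64$ points. By (3.3), $P_0=P_n+\sum_\alpha\Theta_\alpha$. By (3.5) and (3.6), $\|\Theta_\alpha f(x)\|\le w_\alpha$. So (3.9) bounds the error by

$$\delta_L+\sum_{w_\alpha\le t}w_\alpha\le\delta_L+Nt\le CN^{1-2/p}.\qquad\square$$

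## 4 Lower bounds

A *method with $N$ points* chooses $\boldsymbol y^{(1)},\dots,\boldsymbol y^{(N)}\in U$ successively. Each point, and the output, is a measurable function of a random seed and of the values of $u$ seen so far. The method is *deterministic* if there is no seed. It is *nonadaptive* if the points depend only on the seed; its output may still be nonlinear.

Let $\mathcal H_p(X)$ be the set of all $u$ which are $(\boldsymbol b,1)$-holomorphic with $C_u=1$ for some, not necessarily monotone, $\boldsymbol b$ with $\|\boldsymbol b\|_{\ell^p}\le1$. For a method $Q$ put

$$e(Q):=\sup_{u\in\mathcal H_p(X)}\big(\mathbb E\|I(u)-Qu\|^2\big)^{1/2}.$$

Enlarging $\boldsymbol b$ preserves $(\boldsymbol b,1)$-holomorphy, so we may take $\|\boldsymbol b\|_{\ell^p}=1$. Hence Thm. 3.5 gives $e(Q_N)=O(N^{-(2/p-1/\tau)})$ if $X$ has type $\tau$.

**Theorem 4.1.** *For $0<p<1$ there is $c>0$ such that every method $Q$ with $N\ge1$ points satisfies the following.*

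*(i) If $X=\mathbb R$ and $Q$ is deterministic, then $e(Q)\ge c$.*

*(ii) If $X=\mathbb R$ and $Q$ is nonadaptive, then $e(Q)\ge cN^{-1/p}$.*

*(iii) If $X$ is the real space $\ell^\tau$ with $1\le\tau\le2$, or if $X=\mathbb R$ and $\tau=2$, then*

$$e(Q)\ge cN^{-(2/p-1/\tau)}(\log2N)^{-1/2}.$$

Part (i) is the analogue for integration of [1, Thm. 4.5]. Parts (ii) and (iii) use Bakhvalov's averaging argument [2] with Gaussian priors, cp. [17].

*Proof.* Consider a finite sum $u=\sum_{i,j}c_{ij}y_iy_j$ with $\|c_{ij}\|\le\theta_i\theta_j$, where $\theta_j\ge0$ and $\sum_j\theta_j^p\le11$. Choose a positive $\boldsymbol b$ with $b_j\ge12^{-1/p}\theta_j$ and $\|\boldsymbol b\|_{\ell^p}\le1$. On every admissible polydisc, $\sum_jb_j|z_j|\le2$. Therefore

$$c_*u\in\mathcal H_p(X),\qquad c_*:=12^{-2/p}/4.\tag{4.1}$$

(i) Run $Q$ on $u=0$, and let $\boldsymbol z_j:=(y_j^{(1)},\dots,y_j^{(N)})\in[-1,1]^N$. Choose a finite set $\Lambda$ such that $(\boldsymbol z_l)_{l\in\Lambda}$ is a basis of the span of all $\boldsymbol z_j$. By compactness, there are $i\ne j$ outside $\Lambda$ with $\boldsymbol z_i-\boldsymbol z_j$ arbitrarily small. We may thus arrange

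$$\boldsymbol z_i-\boldsymbol z_j=\sum_{l\in\Lambda}\lambda_l\boldsymbol z_l,\qquad\sum_{l\in\Lambda}|\lambda_l|^p\le1.$$

The functions $\pm c_*(y_i-y_j-\sum_l\lambda_ly_l)^2$ belong to $\mathcal H_p(\mathbb R)$ by (4.1), and they vanish at all $N$ points. Their integrals have opposite signs and modulus at least $2c_*/3$.

For (ii) and (iii), let $k:=2N$ and regard the points as elements of $\mathbb R^k$ by truncation. Let $P$ be the orthogonal projection onto the orthogonal complement of their span. Then $\operatorname{tr}P\ge k/2$ and $0\le P_{ii}\le1$. So $P_{ii}\ge1/4$ for at least $k/3$ indices $i$. We also use that a normal variable with standard deviation $s$ differs from any given number by at least $s/2$ with probability at least $0.6$.

In both cases we construct a random $u$, independent of the seed, such that with probability at least $0.1$ it lies in $\mathcal H_p(X)$ and the error has the claimed size. Fubini's theorem then gives the result.

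(ii) Let $g\in\mathbb R^k$ be standard Gaussian, let $i$ be independent and uniform in $\{1,\dots,k\}$, and set

$$u:=c_*k^{-1/p}\,y_i\sum_{j\le k}g_jy_j,\qquad I(u)=\tfrac13c_*k^{-1/p}g_i.$$

With probability at least $0.9$ we have $\sum_j|g_j|^p\le10k$. In that case (4.1) applies with $\theta_j:=\delta_{ij}+k^{-1/p}|g_j|$.

Since $Q$ is nonadaptive, $P$ is independent of $(i,g)$. Condition on the seed, on $i$ and on all $\langle g,\boldsymbol y^{(l)}\rangle$. The output is then fixed, while $g_i$ is normal with variance $P_{ii}$. Hence the error is at least $c_*k^{-1/p}/12$ with probability at least $0.6/3=0.2$.

(iii) Let $G$ be a $k\times k$ matrix with independent standard Gaussian entries. Let $e_i$ be the unit vectors of $\ell^\tau$, or $e_i:=1$ if $X=\mathbb R$. Set

$$\kappa:=\frac{c_*k^{-2/p}}{5\sqrt{\log k}},\qquad u:=\kappa\sum_{i,j\le k}G_{ij}y_iy_je_i,\qquad I(u)=\frac\kappa3\sum_{i\le k}G_{ii}e_i.$$

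With probability at least $0.99$, all $|G_{ij}|\le5\sqrt{\log k}$. In that case (4.1) applies with $\theta_j:=k^{-1/p}$.

Condition on the seed and on the vectors $G\boldsymbol y^{(l)}$, $l\le N$. These determine the points and the output. Each new point is a function of the earlier data, and the restrictions of $G$ to orthogonal subspaces are independent. By induction on $l$, the conditional law of $G$ is that of a fixed matrix plus $G'P$, where $G'$ is an independent copy of $G$. So the $G_{ii}$ are conditionally independent normal variables with variances $P_{ii}$.

If $X=\mathbb R$, their sum has variance at least $k/2$. The error is then at least $\kappa\sqrt{k/2}/6$ with probability at least $0.6$.

If $X=\ell^\tau$, the expected number of coordinates $i\le k$ with error at least $\kappa/12$ is at least $k/5$. With probability at least $1/9$ there are therefore at least $k/10$ such coordinates, and the error is at least $(k/10)^{1/\tau}\kappa/12$. □

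**Remark 4.2.** In (iii), all integrands used belong to the class of one monotone sequence $\boldsymbol b$, which depends only on $N$ and $p$. For these spaces and for bounds uniform over $\|\boldsymbol b\|_{\ell^p}\le1$, knowledge of $\boldsymbol b$ therefore cannot improve the exponent in (3.12).

## 5 Conclusions and generalizations

For $(\boldsymbol b,\varepsilon)$-holomorphic integrands with $\boldsymbol b\in\ell^p$, $0<p<1$, one parameter-free method attains the root mean square rate $2/p-1$ in every Banach space, and a higher rate in every space of type $\tau>1$. On the scalar class $\mathcal H_p(\mathbb R)$, deterministic methods do not converge, nonadaptive randomized methods have rate at most $1/p$, and the optimal exponent of adaptive randomized methods is $2/p-1/2$.

The proof uses the integrand only through the continuity of $f$ and the bound $\|\hat f(J)\|\le C_u(|J|!)^\sigma a^J$, with $a\in\ell^p$ and $p\sigma<1$. It therefore applies to any function of countably many independent uniform signs with these two properties.

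Our results concern the number of exact evaluations. As in plain Monte Carlo on $U$, the points have infinitely many random coordinates, and we have not analyzed the cost of generating or truncating them. The constants in the proofs are very large, and we make no claim about performance for moderate $N$. A factor $\sqrt{\log N}$ remains between (3.12) and Thm. 4.1 (iii).
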